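# HOW MANY TURNS DOES A TWIN MINIMAX OPTIMIZER NEED ON SMOOTH CONVEX-CONCAVE PROBLEMS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Twin-L2O solves minimax problems with two learned optimizers that take turns, each reading both partial gradients. This paper asks how fast that design can become if the optimizers have unlimited computation and unlimited gradient evaluations within a turn. For smooth convex-concave problems on Euclidean balls, we prove that the optimal dimension-free duality gap after $T$ turns has order
$$\min\{L_xD_x^2/T^2,\ L_yD_y^2/T^2,\ L_{xy}D_xD_y/T\},$$
where $L_x,L_y,L_{xy}$ are the block smoothness constants and $D_x,D_y$ are the radii. Classical lower bounds for gradient methods involve the *largest* of these three terms, whereas turns are governed by the *smallest*. The main contribution is the lower bound. It holds for randomized optimizers that know the instance distribution, and it needs a new hard problem, since two turns reveal any bilinearly coupled one. The same construction gives tight orders for strongly convex-concave problems whose effective condition number is at least 10, and for the small-step resolvent residual when the smoothness constants are equal. Finally, for equal constants and radii and evaluations inside the balls, we show that beating the order $1/T$ in dimension $d\gg T^4\log^3T$ requires $\exp(\tilde\Omega(d/T^4))$ evaluations.

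## 1 INTRODUCTION

Adversarial training, robust learning and constrained optimization all lead to games $\min_x\max_y f(x,y)$ with $f:\mathbb R^{d_x}\times\mathbb R^{d_y}\to\mathbb R$. This paper considers the class $\mathcal F(L_x,L_y,L_{xy})$ of differentiable convex-concave functions satisfying
$$\begin{aligned}\|\nabla_xf(x,y)-\nabla_xf(x',y')\|&\le L_x\|x-x'\|+L_{xy}\|y-y'\|,\\ \|\nabla_yf(x,y)-\nabla_yf(x',y')\|&\le L_{xy}\|x-x'\|+L_y\|y-y'\|.\end{aligned}\tag{1}$$
Given closed balls $X,Y$ of radii $D_x,D_y$ around the origin, the quality of a point is measured by
$$\mathrm{Gap}(x,y)=\max_{y'\in Y}f(x,y')-\min_{x'\in X}f(x',y).\tag{2}$$

Shen et al. (2021) brought *learning to optimize* (**L2O**) to minimax problems. Their Twin-L2O has two structural features. First, two LSTMs alternate, so that one variable is frozen while the other moves. Second, each LSTM receives its opponent's gradient as well as its own. For convex-concave problems, a safeguard makes the resolvent residual after $k$ iterations $O(1/\sqrt k)$, or $O(1/k)$ in its strictest setting.

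One could improve this design with larger networks, better training, or many inner steps per turn. We therefore ask: *if each of the two optimizers were arbitrarily powerful, how many turns would they still need?*

Existing lower bounds do not answer this question, for two reasons. Firstly, oracle lower bounds count evaluations, and a turn may contain any number of them. Secondly, the bilinear examples behind communication lower bounds collapse once a player sees the opponent's gradient. If $f(x,y)=p(x)+x^\top By-r(y)$, then varying $x$ at a single frozen $y$ reveals $p$ and all of $B$, and the next turn reveals $r$. A hard problem must keep its solution hidden on an entire slice, even at points where the moving player is exactly right.

**Contribution:** We determine the optimal dimension-free gap on $\mathcal F(L_x,L_y,L_{xy})$ up to an absolute constant, for all positive values of the five parameters (Theorem 3.1). The lower bound comes from a new *area game*, whose payoff is the signed area traced by the players' running errors. It holds on a fixed distribution, so no amount of meta-training avoids it. The matching upper bounds adapt classical methods.

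The area game has two further consequences. Strongly convex-concave problems need $\Theta(\kappa\log(1/\varepsilon))$ turns, where $\kappa\ge10$ is the smallest of three condition measures (Theorem 3.2). When all smoothness constants equal $L$, the optimal resolvent residual at step $\alpha\le1/L$ decays as $1/T^2$, even with a safeguard's resolvent calls (Theorem 3.3).

We then show what the $1/T^2$ rate costs. With equal constants and radii, and with evaluations inside $X\times Y$, any budget of $Q$ evaluations leaves a gap of order $1/T$ in dimension $\tilde O(T^4\log Q)$ (Theorem 3.4).

## 2 RELATED WORK

### 2.1 Minimax Optimization

Mirror-prox attains a gap of $O(1/T)$ with $T$ gradient evaluations (Nemirovski, 2004). Bilinear chains show that this order is optimal (Ouyang & Xu, 2021) and give lower bounds under strong convexity (Ibrahim et al., 2020; Zhang et al., 2022). In the latter setting, put $\kappa_x=L_x/\mu_x$, $\kappa_y=L_y/\mu_y$ and $\kappa_{xy}=L_{xy}/\sqrt{\mu_x\mu_y}$, where $\mu_x,\mu_y$ are the moduli of strong convexity and concavity. Podlipnova et al. (2026) use a nonlinear chain to settle the gradient complexity, which is at least of order $\max\{\sqrt{\kappa_x},\sqrt{\kappa_y},\kappa_{xy}\}$. Li et al. (2026) treat higher-order oracles. All these results charge for each queried point.

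Closest to our question is work on players who compute freely between communications (Zindari et al., 2025). Luo et al. (2026) obtain the optimal number of rounds, of order $L_{xy}D_xD_y/\varepsilon$, among gradient-span methods in which each player evaluates only its own partial gradient. Theorem 3.1 shows when this order survives access to both gradients, and what replaces it otherwise. It makes no span assumption.

### 2.2 Learning to Optimize

Andrychowicz et al. (2016) trained recurrent optimizers for minimization, and Heaton et al. (2020) introduced a safeguard for learned convex optimization. Jiang et al. (2018) and Xiong & Hsieh (2020) learn only the inner player of adversarial training. Shen et al. (2021) learn both players. They compare against K-beam (Hamm & Noh, 2018), which keeps several candidates for one variable. The lower bounds in Theorems 3.1–3.3 allow several candidates for both variables.

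## 3 METHOD

### 3.1 Main Framework: Twin Optimizers of Unlimited Power

A **twin optimizer** starts at the origin and alternates min turns and max turns, beginning with a min turn. In a min turn, $y$ is frozen. The optimizer evaluates $(f,\nabla_xf,\nabla_yf)$ at $(x',y)$ for as many $x'$ as it wishes, possibly all, and then moves $x$ anywhere. A max turn is symmetric. After $T$ turns it outputs a point $\hat u=(\hat x,\hat y)$. Memory is shared, computation is free, and randomization is allowed. One Twin-L2O iteration consists of two turns with one evaluation each.

Our main lower bounds hold in a stronger model. In each turn, a **$K$-beam optimizer** chooses any $K$ points $(x^j,y^j)$. It receives $f$ and all existing derivatives of $f$ at every point of the $2K$ slices $\{x^j\}\times\mathbb R^{d_y}$ and $\mathbb R^{d_x}\times\{y^j\}$. Every twin optimizer is a 1-beam optimizer.

All class parameters are positive and known to the optimizer. In lower bounds, the optimizer also knows the instance distribution, and probabilities are over both the instance and the optimizer's randomness. We write $u=(x,y)$, $F=(\nabla_xf,-\nabla_yf)$ and $J_\alpha=(\mathrm{Id}+\alpha F)^{-1}$. A global saddle point is denoted by $u^*$, and Euclidean projection by $\Pi$.

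**Using the opponent's gradient** A min turn at a frozen point $w$ reveals the tangent plane of $f(x,\cdot)$ at $w$ for every $x$. The lower envelope of these planes approximates $\min_{x\in X}f(x,y)$ within $\frac{L_y}2\|y-w\|^2$, however strong the coupling is. Method 1 applies acceleration to this model. It is Nesterov's scheme for a maximum of smooth functions (Nesterov, 2004, Section 2.3), in a primal-dual form in the manner of Tseng (2008). Its max turns make no evaluations.

> **Method 1** Accelerated turns
>
> 1. Set $y_0=s_0=0$, $a_t=t/2$ and $A_t=t(t+1)/4$.
> 2. **For** $t=1,\dots,N$:
>    - Freeze the max variable at $w_t=(A_{t-1}y_{t-1}+a_ts_{t-1})/A_t$.
>    - Let $\mathcal L_t$ be the convex hull of the affine maps $f(x,w_t)+\langle\nabla_yf(x,w_t),\cdot-w_t\rangle$, $x\in X$.
>    - Find a saddle point $(\ell_t,s_t)$ of $\min_{\ell\in\mathcal L_t}\max_{s\in Y}\ A_{t-1}\ell(y_{t-1})+a_t\ell(s)-\frac{L_y}2\|s-s_{t-1}\|^2$.
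>    - Write $\ell_t$ as a convex combination of those maps, and let $x_t$ be the same combination of their points $x$.
>    - Set $y_t=(A_{t-1}y_{t-1}+a_ts_t)/A_t$.
> 3. **Return** $(\sum_ta_tx_t/A_N,\ y_N)$.

### 3.2 The Optimal Number of Turns

Our main result says that Method 1, its mirror image, or a decoupled proximal method is always optimal.

**Theorem 3.1.** *Let $T\ge2$, $K\ge1$, and*
$$E=\min\left\{\frac{L_xD_x^2}{T^2},\ \frac{L_yD_y^2}{T^2},\ \frac{L_{xy}D_xD_y}{T}\right\}.$$

*(a) In every dimension, a deterministic twin optimizer with $T$ turns outputs $\hat u\in X\times Y$ with $\mathrm{Gap}(\hat u)\le11E$ for all $f\in\mathcal F(L_x,L_y,L_{xy})$.*

*(b) There is a distribution on this class, with $d_x=d_y=O(KT^3)$ and $u^*\in X\times Y$, on which every $K$-beam optimizer with $T$ turns has $\mathrm{Gap}(\hat u)\ge E/1600$ with probability at least $0.9$.*

The experiments of Shen et al. (2021) measure distance to the solution. We treat this criterion under strong convexity, in the norm $\|u\|_\mu^2=\mu_x\|x\|^2+\mu_y\|y\|^2$.

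**Theorem 3.2.** *Consider the $f\in\mathcal F(L_x,L_y,L_{xy})$ that are $\mu_x$-strongly convex and $\mu_y$-strongly concave, with $\|u^*\|_\mu\le D$. Suppose $\kappa:=\min\{\sqrt{\kappa_x},\sqrt{\kappa_y},\kappa_{xy}\}\ge10$, and let $T\ge2$, $K\ge1$.*

*(a) A deterministic twin optimizer with $T$ turns guarantees $\|\hat u-u^*\|_\mu\le2^{-\lfloor T/(90\kappa)\rfloor}D$.*

*(b) In a sufficiently large dimension, there is a distribution on this class on which every $K$-beam optimizer with $T$ turns has $\|\hat u-u^*\|_\mu\ge\frac12e^{-10T/\kappa}D$ with probability at least $0.9$.*

Their safeguarding theorem bounds the resolvent residual. The next result shows how far its rate can be improved on smooth problems.

**Theorem 3.3.** *Consider the $f\in\mathcal F(L,L,L)$ that have a saddle point with $\|u^*\|\le D$. Let $0<\alpha\le1/L$, $T\ge2$ and $K\ge1$.*

*(a) A deterministic twin optimizer with $T$ turns guarantees $\|\hat u-J_\alpha\hat u\|\le\alpha\|F(\hat u)\|=O(\alpha LD/T^2)$.*

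*(b) In dimension $O(KT^3)$, there is a distribution on this class on which every $K$-beam optimizer with $T$ turns has $\|\hat u-J_\alpha\hat u\|\ge\alpha LD/(1200T^2)$ with probability at least $0.9$. This holds even if the optimizer also receives $J_\alpha$ at each of its chosen points.*

Parts (a) are proved in **Appendix A1**, and parts (b) in **Appendices A2–A3**.

### 3.3 Twin Optimizers with an Evaluation Budget

Method 1 inspects whole slices. In high dimension, no economical implementation can retain its rate.

**Theorem 3.4.** *Let $T,Q\ge2$ and $D_x=D_y=D$. There is a distribution on $\mathcal F(L,L,L)$, in dimension $O(T^4\log^2T\,\log(QT))$, with the following property. Every twin optimizer with $T$ turns and at most $Q$ evaluations, whose evaluations and output lie in $X\times Y$, has $\mathrm{Gap}(\hat u)\ge LD^2/(3600T)$ with probability at least $0.9$.*

An evaluation at an arbitrary point costs at most two turns, so mirror-prox matches this order with $O(T)$ evaluations. The proof, in **Appendix A4**, flattens a bilinear chain near zero, following the idea of Woodworth & Srebro (2016).

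## 4 THE HARD PROBLEM: AN AREA GAME

### 4.1 Construction

Fix $\theta\in(0,1/2]$, $q=1-\theta$, and integers $n,M\ge2$. Both variables have $n$ *levels*: $x=(x_1,\dots,x_n)$ with $x_k\in\mathbb R^M$, and likewise for $y$. Define
$$b_k=2q^k\ \ (k<n),\qquad b_n=\frac{2q^n}{1+q},\qquad Z_k=\Big\{\xi\in\mathbb R_+^M:\sum_i\xi_i\le b_k\Big\},\qquad Z=\prod_kZ_k.$$
The only hidden data are independent uniform indices $i_1,\dots,i_n\in\{1,\dots,M\}$. The *deficit* of $x$ at level $k$, and its running maximum, are
$$v_k(x)=b_k-q^k-x_{k,i_k},\qquad P_0(x)=-1,\qquad P_k(x)=\max\{P_{k-1}(x),v_k(x)\}.$$
On $Z$ we have $|v_k|\le q^k$. Abbreviate $P_k=P_k(x)$ and $R_k=P_k(y)$. For $1\le l\le n$, set
$$g_l(x,y)=\sum_{k=1}^l(P_{k-1}R_k-P_kR_{k-1})+(P_l-R_l)\max\{P_l,R_l\}.\tag{3}$$

**Rationale of the design** By the shoelace formula, $g_l$ is twice the signed area of the polygon with vertices $(P_0,R_0),\dots,(P_l,R_l),(m,m)$, where $m=\max\{P_l,R_l\}$. Suppose either player has a large deficit at level $k$. Then the rest of the path runs along a single horizontal or vertical segment toward the diagonal. The later vertices do not affect the area, whatever the other player does. A signed area also appears in Twin-L2O itself: for $f=xy$, its objective-based loss equals $\int y\,dx-x\,dy$ along the alternating trajectory.

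**Smoothing** For $\gamma>0$, let $e_{l,\gamma}(u)$ be the value, and $S_{l,\gamma}(u)$ the saddle point, of
$$\min_{x'\in Z}\max_{y'\in Z}\ g_l(x',y')+\frac{\|x'-x\|^2}{2\gamma}-\frac{\|y'-y\|^2}{2\gamma}.\tag{4}$$
Put $\eta=\theta/24$, $\nu=(1-q^2)/(2q)$ and $\mu=\nu/(1-\eta\nu)$. Since $\theta\le\nu\le3\theta/2$, we have $\theta\le\mu\le2\theta$. Define
$$f_l(u)=e_{l,\eta}(u)+\frac\mu2\big(\|x\|^2-\|y\|^2\big).$$
The function $f_l$ depends only on $i_1,\dots,i_l$. The **area game** is $f=f_n$.

Staggered thresholds go back to Nemirovski (1994), and smoothing a nonsmooth hard instance follows Guzmán & Nemirovski (2015). The geometric solution resembles that of Zhang et al. (2022). The new ingredient is (3), which lets either player block progress while the payoff stays convex-concave with bounded coupling.

### 4.2 Properties

Call an index $i$ *light for $x$ at level $k$* if $(\Pi_{Z_k}x_k)_i<\theta q^k/2$. This is an open condition on $x$. Since $b_k\le2q^k$, all but at most $4/\theta$ indices of a level are light, however large $x$ is.

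**Lemma 4.1.**

*(i) The function $f$ belongs to $\mathcal F(25/\theta,25/\theta,4)$ and is $\mu$-strongly convex and $\mu$-strongly concave.*

*(ii) Its saddle point has $x^*=y^*$ and $x_k^*=(1-\eta\nu)b_k\mathbf e_{i_k}$, where $\mathbf e_i$ is a standard basis vector.*

*(iii) Let $k<n$, and suppose $i_k$ is light at level $k$ for $x$ or for $y$. Then $f(u)=f_k(u)$, and $S_{n,\gamma}(u)=S_{k,\gamma}(u)$ for all $\gamma\le2\eta$.*

Thus a turn typically reveals only one more hidden index.

**Proposition 4.2.** *Let $n=T+1+\lceil1/\theta\rceil$ and $M=\lceil160KT/\theta+20n\rceil$. Consider a $K$-beam optimizer with $T$ turns that also receives $J_\alpha$ at its chosen points, for a fixed $\alpha\in(0,\eta]$. On the area game, with probability at least $0.9$,*
$$\|\hat x-x^*\|\ge\tfrac12q^T\|x^*\|\quad\text{and}\quad\|\hat y-y^*\|\ge\tfrac12q^T\|y^*\|.$$

## 5 CONCLUSION

This paper determines the dimension-free limit of alternating optimizers on smooth convex-concave problems. With unlimited work per turn, the smallest of the three classical complexity terms decides the rate. For equal constants and radii, this rate is $1/T^2$. One exploring player already attains it, and a second one improves only the constant. In high dimension, attaining it with feasible queries requires exponentially many evaluations.

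**Limitation:** The hard distributions depend on the horizon and are high-dimensional. They do not preclude large gains from L2O on particular low-dimensional families. The constants are not optimized, and Theorem 3.4 covers only equal smoothness constants. The optimal number of turns in a fixed dimension is left open.

## REFERENCES

Z. Allen-Zhu. How to make the gradients small stochastically. *NeurIPS*, 2018.

M. Andrychowicz et al. Learning to learn by gradient descent by gradient descent. *NeurIPS*, 2016.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

L. Chen and L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *JMLR*, 2024.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

J. Hamm and Y.-K. Noh. K-beam minimax: Efficient optimization for deep adversarial learning. arXiv:1805.11640, 2018.

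H. Heaton, X. Chen, Z. Wang, and W. Yin. Safeguarded learned convex optimization. arXiv:2003.01880, 2020.

A. Ibrahim, W. Azizian, G. Gidel, and I. Mitliagkas. Linear lower bounds and conditioning of differentiable games. *ICML*, 2020.

H. Jiang, Z. Chen, Y. Shi, B. Dai, and T. Zhao. Learning to defense by learning to attack. arXiv:1811.01213, 2018.

Y. Li et al. Near-optimal higher-order oracle complexity for convex–concave minimax optimization. arXiv:2609.28246, 2026.

R. Luo, A. Rodomanov, and S. U. Stich. Efficient gradient methods for distributed saddle problems. arXiv:2605.18604, 2026.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 2004.

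Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming*, 2021.

I. Podlipnova, I. Dorofeev, Y. Dorn, N. T. Nguyen, I. Fomin, and A. Gasnikov. Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851, 2026.

R. T. Rockafellar. Monotone operators associated with saddle-functions and minimax problems. *Proceedings of Symposia in Pure Mathematics* 18, 1970.

J. Shen, X. Chen, H. Heaton, T. Chen, J. Liu, W. Yin, and Z. Wang. Learning a minimax optimizer: A pilot study. *ICLR*, 2021.

M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Analysis*, 1999.

P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

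B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

Y. Xiong and C.-J. Hsieh. Improved adversarial training via learned optimizer. *ECCV*, 2020.

J. Zhang, M. Hong, and S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Mathematical Programming*, 2022.

A. Zindari, P. Yazdkhasti, A. Rodomanov, T. Chavdarova, and S. U. Stich. Decoupled SGDA for games with intermittent strategy communication. *ICML*, 2025.

## A1 PROOFS OF THE UPPER BOUNDS

*Proof.* We analyze Method 1 (Step 1) and a decoupled method (Step 2), which together give Theorem 3.1(a). Restarts then give Theorem 3.2(a) (Step 3) and Theorem 3.3(a) (Step 4). In the first two steps, $N=\lfloor T/2\rfloor$.

**Step 1.** The set $\mathcal L_t$ is compact and convex in a finite-dimensional space, so the saddle point in Method 1 exists. Let $d(y)=\min_{x\in X}f(x,y)$. Concavity in $y$ and convexity in $x$ give $\ell_t\ge f(x_t,\cdot)\ge d$. Since $\ell_t$ minimizes $\ell(y_t)$ over $\mathcal L_t$, smoothness in $y$ gives
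$$d(y_t)\ge\ell_t(y_t)-\tfrac{L_y}2\|y_t-w_t\|^2.$$
We have $y_t-w_t=(a_t/A_t)(s_t-s_{t-1})$ and $a_t^2\le A_t$. Hence, for any $y\in Y$,
$$\begin{aligned}A_td(y_t)&\ge A_{t-1}\ell_t(y_{t-1})+a_t\ell_t(s_t)-\tfrac{L_y}2\|s_t-s_{t-1}\|^2\\&\ge A_{t-1}d(y_{t-1})+a_tf(x_t,y)-\tfrac{L_y}2\|y-s_{t-1}\|^2+\tfrac{L_y}2\|y-s_t\|^2.\end{aligned}$$
The second line uses that $s_t$ maximizes an $L_y$-strongly concave function. Summing and using convexity in $x$ yields
$$\mathrm{Gap}\le\frac{2L_yD_y^2}{N(N+1)}\le\frac{11L_yD_y^2}{T^2},$$
because $N(N+1)\ge3T^2/16$. Exchanging the players gives $11L_xD_x^2/T^2$. Either version uses at most $2N$ turns.

**Step 2.** The next method is of hybrid extragradient type (Solodov & Svaiter, 1999); see Luo et al. (2026) for a decoupled method with the same rate. Rescale so that $D_x=D_y=1$. The coupling constant becomes $1/\tau$, where $1/\tau$ is the original product $L_{xy}D_xD_y$. From $z_0=0$ and $y_0=0$, iterate
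$$\begin{aligned}x_t&=\arg\min_{x\in X}\ f(x,y_{t-1})+\|x-z_{t-1}\|^2/(2\tau),\\ y_t&=\arg\max_{y\in Y}\ f(x_t,y)-\|y-y_{t-1}\|^2/(2\tau),\\ z_t&=\Pi_X\big(z_{t-1}-\tau\nabla_xf(x_t,y_t)\big).\end{aligned}$$
Each iteration takes two turns. Put $p=\nabla_xf(x_t,y_t)$, $\tilde p=\nabla_xf(x_t,y_{t-1})$ and $r=\nabla_yf(x_t,y_t)$. The three optimality conditions and (1) give, for $(x,y)\in X\times Y$,
$$\begin{aligned}2\tau\langle p,z_t-x\rangle&\le\|z_{t-1}-x\|^2-\|z_t-x\|^2-\|z_t-z_{t-1}\|^2,\\ 2\tau\langle\tilde p,x_t-z_t\rangle&\le\|z_t-z_{t-1}\|^2-\|x_t-z_t\|^2,\\ 2\tau\langle r,y-y_t\rangle&\le\|y_{t-1}-y\|^2-\|y_t-y\|^2-\|y_t-y_{t-1}\|^2,\\ 2\tau\langle p-\tilde p,x_t-z_t\rangle&\le\|y_t-y_{t-1}\|^2+\|x_t-z_t\|^2.\end{aligned}$$
The left sides add up to at least $2\tau[f(x_t,y)-f(x,y_t)]$, and the sum of the right sides telescopes. So the average of the points $(x_t,y_t)$ has gap at most $1/(\tau N)\le3/(\tau T)$. Choosing the best of the three methods proves Theorem 3.1(a).

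**Step 3.** If $u^*\in X\times Y$, strong convexity and concavity give
$$\mathrm{Gap}(\hat u)\ge f(\hat x,y^*)-f(x^*,\hat y)\ge\tfrac12\|\hat u-u^*\|_\mu^2.\tag{5}$$
Suppose the current point has error at most $r$ in $\|\cdot\|_\mu$. Apply Theorem 3.1(a) on balls of radii $r/\sqrt{\mu_x}$ and $r/\sqrt{\mu_y}$ around it, for the smallest even number $T_0\ge88\kappa$ of turns. The gap is at most $11\kappa r^2/T_0\le r^2/8$, so the new error is at most $r/2$. Moving to the new center takes two more turns. Each halving therefore costs at most $90\kappa$ turns.

**Step 4.** We use recursive regularization (Allen-Zhu, 2018; Chen & Luo, 2024). For an integer $m\ge1$, put $\lambda_0=0$, $\lambda_j=2^{j-m}L$ for $1\le j\le m$, and $r_j=4^{-j}D$. Start from $F_0=F$, $u_0=0$ and $u_0^*=u^*$. Let $u_j^*$ be the zero of
$$F_j(u)=F_{j-1}(u)+(\lambda_j-\lambda_{j-1})(u-u_{j-1}).$$
We construct $u_j$ with $\|u_j-u_j^*\|\le r_j$ by induction.

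The point $u_j^*$ is the image of $u_{j-1}$ under a resolvent of $F_{j-1}$. By firm nonexpansiveness, both $\|u_j^*-u_{j-1}\|$ and $\|u_j^*-u_{j-1}^*\|$ are at most $r_{j-1}$. The operator $F_j$ comes from a $\lambda_j$-strongly convex-concave function in $\mathcal F(2L,2L,L)$ that differs from $f$ by a known quadratic. Thus Theorem 3.1(a) and (5) produce $u_j$ in $O(\sqrt{L/\lambda_j})$ turns. The total is $O(2^{m/2})$.

The triangle inequality gives $\|u_m^*-u_{j-1}\|\le\frac43r_{j-1}$. Since $F_m(u_m^*)=0$ and $F$ is $2L$-Lipschitz,
$$\|F(u_m)\|\le2Lr_m+\sum_{j=1}^m\tfrac43\lambda_jr_{j-1}=O(2^{-m}LD).$$
Take the largest $m$ that fits in $T$ turns, and output $0$ if none does. Then $\|F(\hat u)\|=O(LD/T^2)$. Finally, $u=J_\alpha(u+\alpha F(u))$ and nonexpansiveness give $\|u-J_\alpha u\|\le\alpha\|F(u)\|$. □

## A2 PROOF OF LEMMA 4.1

We use one elementary fact twice.

**Stability.** If $h,\tilde h$ are $(1/\gamma)$-strongly convex on a convex set and $h-\tilde h$ is $G$-Lipschitz there, then their minimizers are at distance $\Delta\le\gamma G$. Indeed, adding the two quadratic growth inequalities gives $\Delta^2/\gamma\le G\Delta$.

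*Proof.* We first show that $g_l$ is convex-concave (Step 1) and that $g_n$ has bounded coupling (Step 2). These facts give (i) (Step 3). We then compute the saddle point (Step 4) and prove (iii) (Steps 5 and 6).

**Step 1.** The map $p\mapsto(p-r)\max\{p,r\}$ is convex and differentiable, with derivative $r+2(p-r)_+$. Regard (3) as a function of free variables $P_1,\dots,P_l$. It is convex, and
$$\frac{\partial g_l}{\partial P_k}=R_{k+1}-R_{k-1}\ \ (k<l),\qquad\frac{\partial g_l}{\partial P_l}=R_l-R_{l-1}+2(P_l-R_l)_+.\tag{6}$$
These derivatives are nonnegative because $R_k$ is nondecreasing in $k$. Each $P_k(x)$ is convex, so $g_l$ is convex in $x$. Since $g_l(x,y)=-g_l(y,x)$, it is concave in $y$.

**Step 2.** We claim that
$$|g_n(x,y)-g_n(\tilde x,y)-g_n(x,\tilde y)+g_n(\tilde x,\tilde y)|\le4\|x-\tilde x\|\,\|y-\tilde y\|.\tag{7}$$
The deficit map is 1-Lipschitz, so it suffices to treat $g_n$ as a function of the deficit vectors $v=v(x)$ and $w=v(y)$ in $\mathbb R^n$.

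Call $v$ *generic* if $-1,v_1,\dots,v_n$ are distinct. For generic $v$, we have $\partial g_n/\partial v_k=0$ unless $P_k=v_k$. In the latter case, let $j$ be the last index with $P_j=v_k$. Summing (6) from $k$ to $j$ gives
$$\frac{\partial g_n}{\partial v_k}=\begin{cases}R_{j+1}+R_j-R_k-R_{k-1},&j<n,\\ 2\max\{R_n,v_k\}-R_k-R_{k-1},&j=n.\end{cases}\tag{8}$$
Where all of $-1,v_1,\dots,v_n,w_1,\dots,w_n$ are distinct, $g_n$ is locally a quadratic polynomial. By (8), each row of its mixed Hessian has absolute sum at most 4. By antisymmetry, so does each column. The operator norm is therefore at most 4.

For fixed generic $v$, the map $w\mapsto\nabla_vg_n(v,w)$ is continuous and piecewise affine by (8). Hence it is 4-Lipschitz. A segment starting at a generic $v$ has only finitely many non-generic points, so integration along it proves (7) for generic $v$. Continuity gives the general case.

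**Step 3.** Problem (4) is strongly convex-concave on a compact convex set, so it has a unique saddle point $(x',y')$. The saddle subdifferential $G_l$ of $g_l$ restricted to $Z\times Z$ is maximal monotone (Rockafellar, 1970). Thus $S_{l,\gamma}=(\mathrm{Id}+\gamma G_l)^{-1}$ is nonexpansive.

For fixed $y$, the function $e_{l,\gamma}(\cdot,y)$ is the Moreau envelope of a closed convex function. It is therefore convex, with $(1/\gamma)$-Lipschitz gradient $(x-x')/\gamma$. Exchanging min and max shows that $e_{l,\gamma}(x,\cdot)$ is concave, with $(1/\gamma)$-Lipschitz gradient $(y'-y)/\gamma$. Both partial gradients are jointly continuous.

Now take $l=n$, and replace $y$ by $\tilde y$ to obtain the saddle point $(\tilde x',\tilde y')$. Nonexpansiveness gives $\|y'-\tilde y'\|\le\|y-\tilde y\|$. By (7), the function $g_n(\cdot,y')-g_n(\cdot,\tilde y')$ is $4\|y-\tilde y\|$-Lipschitz. Stability gives $\|x'-\tilde x'\|\le4\gamma\|y-\tilde y\|$. So $\nabla_xe_{n,\gamma}$ is 4-Lipschitz in $y$, and symmetrically $\nabla_ye_{n,\gamma}$ is 4-Lipschitz in $x$. Since $1/\eta+\mu\le25/\theta$, part (i) follows.

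**Step 4.** Let $x^\circ_k=b_k\mathbf e_{i_k}$, so that $x^\circ\in Z$. Its deficits $-q^k$ exceed $-1$ and increase strictly in $k$. At $(x^\circ,x^\circ)$, formula (8) gives $q^{k-1}-q^{k+1}$ for $k<n$ and $q^{n-1}-q^n$ for $k=n$. In both cases this equals $\nu b_k$. Hence $\nabla_xg_n=-\nu x^\circ$ and $\nabla_yg_n=\nu x^\circ$ at that point.

With $x^*=y^*=(1-\eta\nu)x^\circ$, the optimality conditions of (4) show that $S_{n,\eta}(u^*)=(x^\circ,x^\circ)$. Both blocks of $F(u^*)$ then equal $-\nu x^\circ+\mu x^*=0$. This proves (ii).

**Step 5.** We claim that, for $x,y\in Z$ and $k<n$,
$$\max\{v_k(x),v_k(y)\}\ge q^{k+1}\quad\Longrightarrow\quad g_n(x,y)=g_k(x,y).\tag{9}$$
The number $m=\max\{P_k,R_k\}$ is at least $q^{k+1}$, so it bounds all later deficits of both players. By antisymmetry we may assume $R_k=m$. Then $R_j=m$ and $P_j\le m$ for all $j\ge k$. The summands of $g_n$ after index $k$, together with its last term, add up to
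$$m(P_k-P_n)+(P_n-m)m=(P_k-m)m.$$
This is the last term of $g_k$, which proves (9).

**Step 6.** By symmetry, suppose $i_k$ is light for $x$. Let $(x',y')=S_{k,\gamma}(u)$ with $\gamma\le2\eta$. Fix $y'$ and all levels of $x'$ other than $k$, and let $\psi$ denote $g_k$ as a function of the remaining level $\xi\in Z_k$. By (6), the slope of $\psi$ with respect to $v_k$ is either $0$ or
$$0\le R_k-R_{k-1}+2(v_k-R_k)_+\le2(q^k-R_{k-1})_+\le6q^k.$$
The middle bound uses $v_k\le q^k$ and $R_{k-1}\le R_k\le\max\{R_{k-1},q^k\}$. The last uses $R_{k-1}\ge-q^{k-1}$ and $q\ge1/2$. Thus $\psi$ is $6q^k$-Lipschitz on $Z_k$.

The block $x'_k$ minimizes $\psi(\xi)+\|\xi-x_k\|^2/(2\gamma)$ over $Z_k$. Stability gives
$$\|x'_k-\Pi_{Z_k}x_k\|\le6\gamma q^k\le\theta q^k/2.$$
Since $i_k$ is light, $x'_{k,i_k}<\theta q^k$, and so $v_k(x')>q^{k+1}$. By (9), $g_n=g_k$ on a neighborhood of $(x',y')$ in $Z\times Z$. Therefore $(x',y')$ is a local saddle point of (4) with $l=n$, with the same value. By Step 1 it is the global saddle point. This proves (iii). □

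## A3 PROOFS OF THE MAIN LOWER BOUNDS

*Proof.* We reduce resolvent calls to the maps $S_{l,\gamma}$ (Step 1) and prove Proposition 4.2 (Step 2). Rescaling then gives Theorems 3.1(b), 3.2(b) and 3.3(b) (Steps 3–5).

**Step 1.** Let $z$ be the resolvent of $f_l$ at $u$, with step $\alpha\le\eta$. Put
$$u'=\frac u{1+\alpha\mu},\qquad\alpha'=\frac\alpha{1+\alpha\mu},\qquad p=S_{l,\eta}(z),\qquad w=\frac{z-p}\eta\in G_l(p).$$
The equation $u=z+\alpha(w+\mu z)$ becomes $u'=p+(\eta+\alpha')w$. Hence
$$p=S_{l,\eta+\alpha'}(u'),\qquad z=p+\frac\eta{\eta+\alpha'}(u'-p).$$
By Lemma 4.1(iii), the resolvents of $f$ and $f_k$ agree at $u$ whenever $k<n$ and $i_k$ is light for a block of $u'$.

**Step 2.** Fix the optimizer's randomness. Consider a simulated run in which turn $t$ is answered using $f_t$. If the answers fit no instance, the optimizer continues by any fixed rule. In this run, the points chosen in turn $t$ depend only on $i_1,\dots,i_{t-1}$. The output depends only on $i_1,\dots,i_T$.

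In turn $t$, the $K$ chosen points and their rescalings from Step 1 have $4K$ blocks in total. The index $i_t$ is independent of them. So it is light at level $t$ for all of them, except with probability at most $16K/(\theta M)$. Suppose this holds for every $t\le T$. By Lemma 4.1(iii), $f=f_t$ on an open set containing all slices of turn $t$, and the resolvent answers agree as well. By induction, the real and simulated runs coincide.

Put $c_k=(1-\eta\nu)b_k$. For each $k>T$, at most one index $i$ satisfies $\|\hat x_k-c_k\mathbf e_i\|<c_k/\sqrt2$, and $i_k$ is independent of the simulated output. The same is true for $\hat y$. So, except with probability at most $2n/M$,
$$\|\hat x-x^*\|^2\ge\frac12\sum_{k=T+1}^{n-1}c_k^2\ge\frac12q^{2T}\big(1-q^{2\lceil1/\theta\rceil}\big)\|x^*\|^2\ge\frac14q^{2T}\|x^*\|^2,$$
and likewise for $\hat y$. The total failure probability is at most $(16KT/\theta+2n)/M\le0.1$. This proves Proposition 4.2.

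In the remaining steps, $\rho=\|x^*\|=\|y^*\|$, which does not depend on the hidden indices. Since $\mu\ge\theta$,
$$f\in\mathcal F(25\mu/\theta^2,\ 25\mu/\theta^2,\ 4\mu/\theta).\tag{10}$$
Rescaling the two variables separately maps slices to slices.

**Step 3.** Take $\theta=1/(2T)$, so that $q^T\ge1/2$ and $nM=O(KT^3)$. Define
$$\tilde f(x,y)=\frac E{100\mu\rho^2}\,f\Big(\frac{\rho x}{D_x},\frac{\rho y}{D_y}\Big).$$
By (10), its smoothness constants are at most $ET^2/D_x^2$, $ET^2/D_y^2$ and $ET/(D_xD_y)$. These are at most $L_x$, $L_y$ and $L_{xy}$. Its saddle point lies in $X\times Y$. On the event of Proposition 4.2, inequality (5) gives
$$\mathrm{Gap}(\hat u)\ge\frac E{100\mu\rho^2}\cdot\frac\mu2\cdot\frac{2\rho^2}{16}=\frac E{1600}.$$

**Step 4.** Take $\theta=5/\kappa$ and $s=D/(\sqrt2\rho)$. Define
$$\tilde f(x,y)=\frac{s^2}\mu\,f\Big(\frac{\sqrt{\mu_x}\,x}s,\frac{\sqrt{\mu_y}\,y}s\Big).$$
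It has moduli $\mu_x,\mu_y$. By (10), its smoothness constants are at most $\kappa^2\mu_x\le L_x$, $\kappa^2\mu_y\le L_y$ and $\kappa\sqrt{\mu_x\mu_y}\le L_{xy}$. Its saddle point has $\|\cdot\|_\mu$-norm $D$. Proposition 4.2 and $q\ge e^{-2\theta}$ give Theorem 3.2(b).

**Step 5.** Take $\theta=1/(2T)$ and $s=D/(\sqrt2\rho)$. Define $\tilde f(u)=(L\theta/25)\,s^2f(u/s)$, which lies in $\mathcal F(L,L,L)$ and has a saddle point of norm $D$. A resolvent step $\alpha\le1/L$ for $\tilde f$ corresponds to the step $\alpha L\theta/25\le\eta$ for $f$, so Proposition 4.2 applies.

The operator $\tilde F$ of $\tilde f$ is strongly monotone with modulus at least $L/(100T^2)$. On the event of the proposition, $\hat u$ is at distance at least $D/4$ from the saddle point, so $\|\tilde F(\hat u)\|\ge LD/(400T^2)$. For $z=J_\alpha\hat u$ we have $\hat u-z=\alpha\tilde F(z)$, and hence
$$\|\tilde F(\hat u)\|\le(1/\alpha+2L)\|\hat u-z\|\le(3/\alpha)\|\hat u-z\|.$$
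This proves Theorem 3.3(b). □

## A4 PROOF OF THEOREM 3.4

*Proof.* We define a flattened chain (Step 1), limit the optimizer's progress (Step 2), and bound the gap (Step 3). The notation is local to this appendix.

**Step 1.** Set
$$q=1-\frac1{4T},\qquad\mu=\frac1q-q\in\Big[\frac1{2T},1\Big],\qquad n=\big\lceil4T\ln(64\sqrt T)\big\rceil,\qquad\delta=\frac1{384\sqrt{nT}}.$$
Let $c$ be the odd $C^1$ function whose derivative equals 1 on $[0,\delta]$, decreases linearly to 0 on $[\delta,2\delta]$, and vanishes afterwards. Let $h$ be the even $C^1$ function that vanishes on $[0,\delta]$, has $h''=3$ on $(\delta,2\delta)$, and is affine afterwards. Then $|c|\le3\delta/2$ and $|h'|\le3\delta$.

Take blocks $u_1,\dots,u_n\in\mathbb R^M$. The odd blocks form $x$ and the even blocks form $y$. Let $a_1,\dots,a_n$ be independent uniform unit vectors, and put $z_k=\langle a_k,u_k\rangle$ and $\sigma_k=(-1)^{k+1}$. Define $f=f_n$, where
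$$f_l(u)=\frac\mu2\sum_{k=1}^n\sigma_k\|u_k\|^2-z_1+\sum_{k<l}\sigma_k\big[z_kz_{k+1}-c(z_k)c(z_{k+1})\big]+\sum_{k\le l}\sigma_kh(z_k).$$

With one player fixed, the terms after the first sum are separable in the other player's variables $z_k$. Their second derivative in $z_k$, multiplied by $\sigma_k$, lies in $[0,6]$ almost everywhere. Indeed, the terms with $c''$ contribute at most 3 in absolute value, and only where $h''=3$. The mixed derivatives have absolute value at most 1, with at most two nonzero entries in each row and column. Hence $f\in\mathcal F(7,7,7)$, and $f$ is $\mu$-strongly convex and $\mu$-strongly concave. Moreover,
$$f=f_l\quad\text{on the open set }\{u:|z_k|<\delta\text{ for all }k\ge l\}.\tag{11}$$
For now, let $X$ and $Y$ have radius $2\sqrt T$.

**Step 2.** Fix the optimizer's randomness. Simulate it by answering turn $t$ with $f_{t+1}$, enforcing the budget and domain restrictions on every transcript. The queries of turn $t$ depend only on $a_1,\dots,a_{t+1}$. Block $t+1$ belongs to the frozen player, so it depends only on $a_1,\dots,a_t$. Thus, in every query of turn $t$, the block $u_k$ is independent of $a_k$ for all $k\ge t+1$. For the output, the same holds for all $k\ge T+2$.

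For a uniform unit vector $a\in\mathbb R^M$ and a fixed $\xi$ with $\|\xi\|\le r$, the spherical cap bound (Ball, 1997) states that
$$\Pr(|\langle a,\xi\rangle|\ge\delta)\le2e^{-M\delta^2/(2r^2)}.$$
Choose $M=\lceil8T\delta^{-2}\ln(20n(Q+1))\rceil$. By a union bound, all the inner products just listed are smaller than $\delta$ in absolute value, with probability at least $0.9$. On this event, (11) shows by induction over the queries that the real and simulated runs coincide. The dimension is $nM=O(T^4\log^2T\,\log(QT))$.

**Step 3.** Let $u_k^\circ=q^ka_k$. Then $\|u^\circ\|^2\le4T$, so $u^\circ\in X\times Y$. With the conventions $z_0=1$ and $z_{n+1}=0$, block $k$ of $F(u)$ equals
$$\mu u_k+(z_{k+1}-z_{k-1}+\epsilon_k)a_k,\qquad|\epsilon_k|\le6\delta.$$
Since $\mu q^k+q^{k+1}-q^{k-1}=0$, we obtain
$$\|F(u^\circ)\|\le6\delta\sqrt n+q^n\le\frac1{32\sqrt T}.$$

For $T+2\le k\le2T+1$, we have $q^k\ge3/8$. On the event of Step 2, we also have $|\langle a_k,\hat u_k\rangle|<\delta\le1/8$. Hence $r:=\|\hat u-u^\circ\|\ge\sqrt T/4$, and so $\|F(u^\circ)\|\le\mu r/4$. Strong convexity and concavity yield
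$$\mathrm{Gap}(\hat u)\ge f(\hat x,y^\circ)-f(x^\circ,\hat y)\ge\frac\mu2r^2-\|F(u^\circ)\|\,r\ge\frac{\mu r^2}4\ge\frac1{128}.$$
Finally, the function $\tilde f(u)=\frac{LD^2}{28T}f(2\sqrt T\,u/D)$ lies in $\mathcal F(L,L,L)$. On balls of radius $D$, the corresponding gap is at least $LD^2/(3584T)$. □
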